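# What the boundary response determines in semilinear and quasilinear 2×2 hyperbolic PDE-ODE systems with boundary reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2×2 hyperbolic PDE is actuated and measured at one boundary and coupled to a nonlinear ODE at the other. We ask which parts of such a time-invariant model are fixed by its input-output map from rest, when the speeds, the source terms and the ODE are all unknown. We assume that the far boundary reflects waves invertibly and that the ODE is locally reachable and observable. For globally Lipschitz semilinear systems, the map determines the PDE globally, and the ODE on its reachable set, up to a pointwise change of variables. For $C^2$ quasilinear systems whose ODE has positive order and a minimal linearization, small-input experiments longer than two round trips determine the system near the equilibrium up to a larger class of transformations, which we identify exactly. These transformations deform space and time according to the state. They occur for every smooth system, and they can hide the threshold for shock formation.

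## 1 Introduction

The systems studied in this paper have the form

$$
\begin{aligned}
u_t+\lambda^u(x,w)\,u_x&=f^u(x,w), &&(1)\\
v_t-\lambda^v(x,w)\,v_x&=f^v(x,w), &&(2)\\
\dot X(t)&=f^0(X(t),v(0,t)), &&(3)\\
u(0,t)&=g^0(X(t),v(0,t)), &&(4)\\
v(1,t)=U(t),\quad Y(t)&=u(1,t). &&(5)
\end{aligned}
$$

The distributed state $w=(u,v)$ lives on $x\in[0,1]$, the ODE state $X$ lies in $\mathbb R^n$, and the speeds are positive. We write $F=(f^u,f^v)$ and always assume $F(x,0)=0$, $f^0(0,0)=0$ and $g^0(0,0)=0$. A system is *semilinear* if its speeds do not depend on $w$, and *quasilinear* in general. Its *response* is the map from the input $U$ to the measurement $Y$ for zero initial state.

Strecker, Aamo and Cantoni [1] designed predictive controllers and observers for (1)–(5), building on [2,3]. Their designs need only the signals at $x=1$, but they require an exact model of everything behind that boundary. We ask whether the same signals determine the model: if two systems have the same response, how are they related?

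The PDE alone puts no constraint on these signals. It can be solved in the $x$-direction from any pair $(Y,U)$, at least if the pair is small. All information about the PDE therefore comes through the far boundary, where the dynamics are themselves unknown. If those dynamics may be infinite-dimensional, even a linear source term cannot be identified (Section 4).

For linear problems in one space dimension, uniqueness is the subject of Gel'fand–Levitan theory and the boundary control method [4,5,6]. There are also results for boundary conditions that depend polynomially on the spectral parameter [7]. For nonlinear ODEs alone, Sussmann [8] proved that minimal realizations are unique.

For nonlinear hyperbolic equations on an interval, [9] recovers a friction law and [10] a coefficient, each a function of one variable. In several dimensions, higher-order linearization [11,12] recovers Taylor coefficients of a nonlinearity. Sá Barreto and Stefanov [13] go beyond Taylor coefficients and recover an odd nonlinearity $f(x,u)$ from waves transmitted in all directions. A general elliptic nonlinearity is determined locally, up to gauge, in [14]. To our knowledge, no earlier result covers general sources and speeds depending on $(x,u,v)$, data at a single boundary point, and unknown nonlinear boundary dynamics.

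The contributions are as follows. All of them require invertible reflection at $x=0$, and none requires analyticity.

- Two globally Lipschitz semilinear systems with locally reachable, observable ODEs have the same response exactly when a pointwise change of variables relates them. This change transforms $(x,t)$ independently of the state (Theorem 6).
- Consider two $C^2$ quasilinear systems whose ODEs have positive order and minimal linearizations, and a horizon longer than the sum of their round-trip times. Their small-input responses agree on that horizon exactly when the ODEs are locally conjugate and a compatible transformation of $(x,t,u,v)$ preserves the characteristic equations (Theorem 13). The threshold for the horizon cannot be lowered.
- Every $C^\infty$ system in the latter class, even a linear one, has the same small-input response as another system for which this transformation moves $(x,t)$ by a state-dependent amount (Theorem 14).

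The proofs use causality in place of linearizing the PDE. Solving in the $x$-direction and gluing solutions is the technique of Li and Rao [15], and treating $v(0,\cdot)$ as a free input comes from [1,2]. Joining the past of one trajectory to the future of another is standard in realization theory. Locating interior points through domains of influence is in the spirit of [4].

Section 2 treats semilinear systems and Section 3 quasilinear systems. Section 4 gives examples, and Section 5 concludes.

## 2 Semilinear systems

Throughout, $\Sigma$ and $\tilde\Sigma$ are two systems of the form (1)–(5), and a tilde marks objects belonging to $\tilde\Sigma$. The argument rests on two observations.

- The value of $w$ at a point $p$ can be computed from the signals at either boundary. The two regions used in these computations touch only at $p$.
- The solutions on the two regions can be varied independently, as long as they agree at $p$. A quantity that can be computed from each region separately must therefore be a function of $w(p)$.

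We will show that the state of $\tilde\Sigma$ at a corresponding point is such a quantity.

### 2.1 Assumptions

Write $z=v(0,\cdot)$. We regard (3)–(4) as a control system with input $z$ and output $g^0(X,z)$. Let $\mathcal R$ be the set of its states that are reachable from $0$ with bounded inputs.

**Assumption 1.** The speeds are Borel functions of $x$ alone and lie between two positive constants. The function $F$ is Borel in $x$ and globally Lipschitz in $w$, uniformly in $x$. The functions $f^0,g^0$ are globally Lipschitz, and for some $\kappa>0$,

$$|g^0(X,v)-g^0(X,v')|\ge\kappa|v-v'|\quad\text{for all }X,v,v'. \tag{6}$$

The set $\mathcal R$ contains a neighbourhood of $0$. For any two distinct states in $\mathcal R$, some input makes the ODE outputs differ at some $t>0$.

The static case $n=0$ is allowed here. By (6), equation (4) can be solved for $v(0,t)$ as a globally Lipschitz function of $(X(t),u(0,t))$. The flow maps of (3) are homeomorphisms of $\mathbb R^n$ that send $\mathcal R$ into itself, so $\mathcal R$ is open.

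### 2.2 Characteristic lines and determinate sets

We call the characteristics of (1) *$u$-lines* and those of (2) *$v$-lines*. A solution is a locally bounded Borel function $w$, together with an absolutely continuous $X$ solving (3). We require the integrated forms of (1)–(2) on *every* characteristic, and (4) at every time. Point values are then meaningful. A *state* is a bounded pair $(w(\cdot,t),X(t))$ satisfying (4).

Three problems will be used:

- the *forward* problem, with data a state at time $t_0$ and $U(t)$ for $t>t_0$;
- the *backward* problem, with data a state at time $t_0$ and $Y(t)$ for $t<t_0$;
- the *sideways* problem for (1)–(2) alone, with data $w(0,\cdot)$ or $w(1,\cdot)$.

A set $D$ is *determinate* for a problem if it contains, with each of its points, the two characteristic arcs leading from that point to the data. In the first two problems an arc may end on $x=0$ instead. Then $D$ must contain the part of $x=0$ between that endpoint and time $t_0$, and $X(t_0)$ counts as data in $D$.

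**Lemma 2.** *Under Assumption 1, each problem has a unique solution. On a determinate set, the solution depends only on the data in that set. If the set is bounded, the dependence is Lipschitz in the supremum norm. Locally bounded pointwise convergence of the data implies pointwise convergence of the solutions.*

*Proof.* In the forward problem, substitute the integral equations for $v(0,t)$ and $X(t)$ into (4). All unknowns on the right-hand sides then appear under integrals over earlier times. On a bounded determinate set, the resulting map is a contraction for the supremum norm with weight $e^{-\gamma t}$ and large $\gamma$. The backward problem is the same after solving (4) for $v$. For the sideways problem, use an exponential weight in $x$. The last claim holds for each Picard iterate by dominated convergence, and the iterates converge uniformly over bounded data. ∎

A *trajectory* $\omega=(w,X)$ is a solution on $[0,1]\times\mathbb R$ that vanishes for all sufficiently negative $t$. Its *outer trace* is $(Y,U)$ and its *inner trace* is $(z,X)$. Either $U$ or $z$ can be prescribed freely, and each determines the trajectory. Put

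$$\tau^u=\int_0^1\frac{dx}{\lambda^u(x,0)},\qquad \tau^v=\int_0^1\frac{dx}{\lambda^v(x,0)},\qquad \tau=\tau^u+\tau^v .$$

Extending an inner trace and then solving sideways from $x=0$ gives the following property.

**(E)** A solution on the time interval $[t-2\tau,t+2\tau]$ with $X(t-2\tau)\in\mathcal R$ agrees with a trajectory on $[t-\tau,t+\tau]$.

Each point $p=(x,t)$ has two *labels*. The label $a(p)$ is the time at which the $v$-line through $p$ leaves $x=1$. The label $b(p)$ is the time at which the $u$-line through $p$ reaches $x=1$.

The $v$-line with label $a$ is reflected at $x=0$ into a $u$-line, whose label we denote by $\rho(a)$. The *echo time* $\rho$ is an increasing bijection of $\mathbb R$, and the labels map the strip bijectively onto $\{a\le b\le\rho(a)\}$. Here $\rho(a)=a+\tau$. In Section 3 the labels and $\rho$ will depend on the trajectory, and Lemmas 3 and 5 are worded to cover that case.

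**Lemma 3.** *Let $\omega,\omega'$ be trajectories, and let $(a,b)$ be the labels of $(0,s)$ in $\omega$.*

1. *The inner traces agree on $(-\infty,s]$ if and only if the outer traces agree on $(-\infty,a]$. In that case $w=w'$ on $\{a(\cdot)\le a\}$.*
2. *Suppose $\omega=\omega'$ for all large $t$. The inner traces agree on $[s,\infty)$ if and only if the outer traces agree on $[b,\infty)$. In that case $w=w'$ on $\{b(\cdot)\ge b\}$.*

*Proof.* Both regions are determinate for the sideways problem from $x=0$. The first is also determinate for the forward problem, started when both trajectories are zero. The second is also determinate for the backward problem, started when they coincide. ∎

We also need the effect of changing $U$ at a single instant $a$, or equivalently $z$ at $a+\tau^v$.

**(N)** Such a change alters $v$ at every point of the $v$-line $a$, and $u$ at every point of its reflection. It alters nothing else.

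To see this, solve the scalar ODEs along these two lines with the new value, using (6) at the reflection. Each remaining integral equation has its integrand changed at no more than finitely many points. The modified function is therefore again a solution.

### 2.3 Systems with the same response

We say that $\Sigma$ and $\tilde\Sigma$ have the *same response* if their outputs from rest agree for every $U\in C_c^\infty(0,\infty)$. By Lemma 2, the set of inputs on which they agree is closed under locally bounded pointwise limits. It is also shift-invariant, so it contains the input of every trajectory. Hence each trajectory $\omega$ of $\Sigma$ has a unique *companion* $\tilde\omega$, the trajectory of $\tilde\Sigma$ with the same outer trace.

**Lemma 4.** *Let both systems satisfy Assumption 1 and have the same response. Then:*

- **(H1)** *every trajectory has the same echo time as its companion;*
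- **(H2)** *if two trajectories coincide for all large $t$, so do their companions.*

*Proof.* By (N), changing $U(a)$ changes $Y$ exactly at $a+\tau$. Hence $\tau=\tilde\tau$, which is (H1).

For (H2), let $\omega=\omega'$ for $t\ge t_1$. Put $s=t_1+\tau$ and $a=s-\tilde\tau^v>t_1$. Take any ODE input $\zeta$ on $(s,\infty)$. Let $U_*$ be the input of the trajectory of $\tilde\Sigma$ whose ODE input is $\tilde z$ up to time $s$ and $\zeta$ afterwards. Then $U_*=U$ up to time $a$. Let $U_*'$ equal $U'$ up to time $a$ and $U_*$ afterwards.

Applied to $\Sigma$, these two inputs produce the same state at $t_1$, and they agree from $t_1$ on. Their outputs therefore agree on $[t_1,\infty)$, in $\Sigma$ and hence in $\tilde\Sigma$. By sideways uniqueness, the two trajectories of $\tilde\Sigma$ have the same distributed state for $t\ge s$. Their ODE states at time $s$ are $\tilde X(s)$ and $\tilde X'(s)$.

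These two states thus give the same output under the arbitrary input $\zeta$, so they are equal. The choice $\zeta=\tilde z$ now gives $\tilde\omega=\tilde\omega'$ for $t\ge s$. ∎

By (H1), each point $p$ has a unique *partner* $\tilde p$ whose labels in $\tilde\omega$ equal those of $p$ in $\omega$. Define

$$m_\omega(p)=\big(\tilde p,\ \tilde w(\tilde p)\big).$$

Suppose $w^1(p)=w^2(p)$ at $p=(x,t)$. A *splice* of $\omega^1$ and $\omega^2$ at $p$ is a trajectory $\omega^3$ such that

$$
\begin{gathered}
w^3(\cdot,t)=w^1(\cdot,t)\text{ on }[x,1],\qquad w^3(\cdot,t)=w^2(\cdot,t)\text{ on }[0,x],\qquad X^3(t)=X^2(t),\\
U^3=U^1\text{ on }[t,t+\tau],\qquad Y^3=Y^1\text{ on }[t-\tau,t].
\end{gathered}
$$

The next lemma is the central step.

**Lemma 5.** *Assume (H1) and (H2). If $\omega^1$ and $\omega^2$ have a splice at $p$, then $m_{\omega^1}(p)=m_{\omega^2}(p)$.*

*Proof.* Let $p$ have labels $(a,b)$ in a trajectory $\omega$. We first show that $m_\omega(p)=m_{\omega'}(p)$ in each of three cases.

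*Case A: the outer traces agree on $[a,b]$.* The triangle $\{a\le a(\cdot)\le b(\cdot)\le b\}$ is determinate for the sideways problem from $x=1$. So $w=w'$ there, and $p$ has labels $(a,b)$ in $\omega'$ too. The same applies to $\tilde p$ and the companions.

*Case B: the outer traces agree on $(-\infty,a]$.* By Lemma 3, the trajectories agree on $\{a(\cdot)\le a\}$, and so do their companions. Put $a^-=\rho^{-1}(b)\le a$. The point $p$ is where the $v$-line $a$ meets the reflection of the $v$-line $a^-$. Both paths, up to $p$, lie in the region of agreement. Hence $p$ has labels $(a,\rho'(a^-))$ in $\omega'$, where $\rho'$ is the echo time of $\omega'$.

By (H1) for $\omega$, the point $\tilde p$ has the same description in $\tilde\omega$. It therefore has labels $(a,\tilde\rho'(a^-))$ in $\tilde\omega'$. By (H1) for $\omega'$, it is still the partner of $p$. Finally, $\tilde w(\tilde p)=\tilde w'(\tilde p)$, because $\tilde p$ lies in the region of agreement.

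*Case C: the outer traces agree on $[b,\infty)$, and $\omega=\omega'$ for large $t$.* By (H2), Lemma 3(2) applies both to the trajectories and to their companions. Now argue as in Case B. This time $p$ is where the $u$-line $b$ meets the $v$-line that is reflected into the $u$-line $\rho(a)$.

Now let $\omega^3$ be a splice, and let $(a,b)$ be the labels of $p$ in $\omega^1$. The part of the triangle of Case A after time $t$ is determined by $w(\cdot,t)|_{[x,1]}$ and $U$. The part before time $t$ is determined by the same piece of the state and $Y$. So the outer traces of $\omega^1$ and $\omega^3$ agree on $[a,b]$, and Case A gives $m_{\omega^1}(p)=m_{\omega^3}(p)$.

Let the $u$-line and the $v$-line of $\omega^2$ through $p$ meet $x=0$ at times $s_-$ and $s_+$, respectively. On the triangle with vertices $p$ and $(0,s_\pm)$, the solution is determined by $w(\cdot,t)|_{[0,x]}$ and $X(t)$, through the forward and backward problems. So $\omega^3=\omega^2$ there.

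Consequently there is a trajectory $\omega^4$ whose inner trace equals that of $\omega^3$ on $(-\infty,s_+]$ and that of $\omega^2$ on $[s_-,\infty)$. By Lemma 3, Case B applies to $(\omega^3,\omega^4)$ and Case C to $(\omega^2,\omega^4)$. Thus $m_{\omega^3}(p)=m_{\omega^4}(p)=m_{\omega^2}(p)$. ∎

### 2.4 Identifiability

Consider changes of variables of the form

$$
\begin{aligned}
\tilde u(\xi(x),t+\sigma(x))&=\phi(x,u(x,t)),\\
\tilde v(\xi(x),t+\sigma(x))&=\psi(x,v(x,t)),\\
\tilde X(t+\sigma(0))&=\Xi(X(t)).
\end{aligned}\tag{7}
$$

Here $\xi$ is an increasing bi-Lipschitz bijection of $[0,1]$, and $\sigma$ is Lipschitz with $\sigma(1)=0$. The maps $\phi(x,\cdot)$ and $\psi(x,\cdot)$ are increasing, uniformly bi-Lipschitz bijections of $\mathbb R$. They are continuous in $x$, fix $0$, and equal the identity at $x=1$. The map $\Xi:\mathcal R\to\tilde{\mathcal R}$ is a homeomorphism fixing $0$.

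**Theorem 6.** *Two systems satisfying Assumption 1 have the same response if and only if some change of variables (7) turns every trajectory of $\Sigma$ into a trajectory of $\tilde\Sigma$. In that case $\tau=\tilde\tau$ and $n=\tilde n$.*

*If, in addition, the systems have the same speeds and the same functions $f^u(x,u,0)$ and $f^v(x,0,v)$, then $\tilde w=w$ in (7), and $F(x,\cdot)=\tilde F(x,\cdot)$ on $\mathbb R^2$ for almost every $x$.*

*Proof.* Sufficiency holds because (7) preserves the outer trace. Assume now that the responses agree.

The labels are $a=t-\int_x^1dy/\lambda^v(y)$ and $b=t+\int_x^1dy/\lambda^u(y)$. Since $\tau=\tilde\tau$, the partner of $(x,t)$ is $(\xi(x),t+\sigma(x))$, with $\xi,\sigma$ as required.

Let $P^u_x$ and $P^v_x$ send the value at $1$ to the value at $x$ for the scalar equations

$$\frac{du}{dx}=\frac{f^u(x,u,0)}{\lambda^u(x)},\qquad \frac{dv}{dx}=-\frac{f^v(x,0,v)}{\lambda^v(x)}. \tag{8}$$

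Define $\phi(x,\cdot)=\tilde P^u_{\xi(x)}\circ(P^u_x)^{-1}$ and $\psi(x,\cdot)=\tilde P^v_{\xi(x)}\circ(P^v_x)^{-1}$. These maps have the stated properties.

*Step 1: Deform the trajectory.* Fix $\omega$ and $p=(x,t)$ with $0<x<1$. Let the two lines through $p$ meet $x=0$ at times $s_-<s_+$. For $\mu\in[0,1]$, let $\omega_\mu$ have ODE input $z_\mu=\mu z$, except at $s_\pm$. Choose those two values so that $w_\mu(p)=w(p)$.

By (N), the values are unique. They are found by integrating from $p$ to $x=0$ along the two lines and using (6). Hence $\omega_1=\omega$, and $\omega_\mu$ depends continuously on $\mu$, uniformly on bounded time intervals.

Solve the forward and backward problems with the data that define a splice of $\omega_\mu$ and $\omega_{\mu'}$, using the signals $U,Y$ of $\omega_\mu$ on all of $[t-2\tau,t+2\tau]$. As $\mu'\to\mu$, the ODE state at $t-2\tau$ tends to $X_\mu(t-2\tau)$, which lies in the open set $\mathcal R$. By (E), a splice exists for $\mu'$ near $\mu$. By Lemma 5, $m_{\omega_\mu}(p)$ is locally constant in $\mu$, so $m_\omega(p)=m_{\omega_0}(p)$.

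*Step 2: Identify the PDE.* The input of $\omega_0$ vanishes except at two instants. By (N), equations (8) hold along the respective lines through $p$. Their counterparts hold along the lines through $\tilde p$, with the same values at $x=1$. This gives the first two relations in (7) for $0<x<1$. They extend to the endpoints by continuity along the respective lines.

*Step 3: Identify the ODE.* Call $X\in\mathcal R$ and $\tilde X\in\tilde{\mathcal R}$ *matched* if, for every $z$, the inputs $z$ and $\psi(0,z)$ produce outputs from these states that are related by $\phi(0,\cdot)$ for all $t>0$.

The future of $z$ in a trajectory is free, so Step 2 shows that $X(t)$ and $\tilde X(t+\sigma(0))$ are matched. Every state in $\mathcal R$ or $\tilde{\mathcal R}$ therefore has a match, and it is unique by Assumption 1. This defines a bijection $\Xi$ that satisfies (7) and has closed graph in $\mathcal R\times\tilde{\mathcal R}$.

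Cover $\tilde{\mathcal R}$ by countably many compact subsets. Their preimages are closed in $\mathcal R$, so by Baire's theorem one has an interior point. There $\Xi$ is continuous, because its graph is closed and its values stay in a compact set.

For the flow maps $\varphi,\tilde\varphi$ of corresponding inputs, we have $\Xi\circ\varphi=\tilde\varphi\circ\Xi$ on $\mathcal R$. So $\Xi$ is continuous at $\varphi(0)$ if and only if it is continuous at $0$. Every point of $\mathcal R$ has the form $\varphi(0)$, so $\Xi$ is continuous everywhere. The same holds for $\Xi^{-1}$, and $n=\tilde n$ by invariance of domain.

*Step 4: The normalized case.* Under the additional hypothesis, the formulas above give $\tilde w=w$. Let $W(x)$ be a time-independent solution of (1)–(2), and let $0<x_0<1$. At time $0$, take the state with $X=0$, with $w=W$ on $[x_0-h,x_0+h]$, and with $w=0$ elsewhere. Solve forward with $U=0$ and backward with $Y=0$.

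As $h\to0$, the solution tends pointwise to one that is supported on finitely many lines and has $X\equiv0$. So (E) applies for small $h$, and some trajectory equals $W$ near $(x_0,0)$. Thus $W$ also solves the PDE of $\tilde\Sigma$ near every $x_0$, which gives $F(x,W(x))=\tilde F(x,W(x))$ almost everywhere. Let $W(1)$ range over $\mathbb Q^2$. For each $x$ the values $W(x)$ are then dense in $\mathbb R^2$, and the claim follows. ∎

**Remark 7.** Suppose also that $\mathcal R=\mathbb R^n$. Then every solution of the plant $\Sigma$ on $t\ge0$ extends backward to a trajectory, so (7) applies from any initial state. Let $\tilde\Sigma$ be a model satisfying Assumption 1 that fits the response from rest. Any finite-time observer for the model, fed with the plant's signals, returns the plant state in the variables (7). Any output feedback that drives the model to zero from every initial state does the same for the plant.

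## 3 Quasilinear systems

When the speeds depend on the state, so do the labels. The partner of a point can then move with $w$, and we will see that it does. Changes of the input at a single instant are no longer admissible, so (H1) needs a different proof.

### 3.1 Assumptions

**Assumption 8.** The speeds and $F$ are $C^2$ near $[0,1]\times\{0\}$, and $f^0,g^0$ are $C^2$ near the origin. Moreover, $n\ge1$ and $\partial_vg^0(0,0)\ne0$. With $A=\partial_Xf^0$, $B=\partial_vf^0$ and $C=\partial_Xg^0$ evaluated at the origin, $(A,B)$ is controllable and $(C,A)$ is observable.

Solutions are now Lipschitz, and the data of the forward and backward problems must be continuous at the corners. The *size* of data or of a solution is its supremum norm plus its Lipschitz constant. Two systems have the *same local response on $[0,T]$* if their outputs from rest agree on $[0,T]$ for all inputs of sufficiently small size with $U(0)=0$.

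Below, "small" refers to a threshold that depends on the two systems and on $T$. Each construction increases size by at most a fixed factor, and only a bounded number of constructions are composed. One threshold therefore suffices. We choose it so that every characteristic crosses the strip in less than the round-trip time $\tau$ of its system.

### 3.2 Existence of solutions and companions

The first lemma is the usual theory of small Lipschitz solutions; see [3, Theorems 3–5], [15] and [16, Chapter 3].

**Lemma 9.** *Under Assumption 8, consider the forward and backward problems on a fixed finite horizon, and the sideways problem with data on $\mathbb R$. For small data, each has a solution whose size is at most a constant times that of the data. On a determinate set of either of two small solutions, equal data give equal solutions. On bounded determinate sets the dependence is Lipschitz in the supremum norm. A $C^1$ state at $t_0$ gives a solution that is $C^1$ near $(x,t_0)$ for $0<x<1$.*

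*Proof.* Freeze the speeds at a function $\bar w$ of size at most a small $\epsilon_0$, and solve as in Lemma 2. The frozen characteristics depend on their starting points with a uniform Lipschitz constant. Gronwall's inequality then bounds the size of the solution by a constant times that of the data. The ODE contributes only another Volterra term.

For small data, the map $\bar w\mapsto w$ thus preserves the set of functions of size at most $\epsilon_0$. This set is complete in the supremum norm. Changing $\bar w$ adds a source term bounded by a constant times that change, so the map is a contraction in an exponentially weighted supremum norm.

The difference $e$ of two Lipschitz solutions satisfies transport equations along the lines of either one, with sources $O(|e|)$. This gives the statements on determinate sets. The last claim follows from classical $C^1$ existence for the Cauchy problem and from uniqueness. ∎

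**Lemma 10.** *Under Assumption 8, fix $\eta>0$.*

1. *Every small pair $(z_1,X_1)$ can be reached from $(0,0)$, and steered to $(0,0)$, in time $\eta$ by a solution $(z,X)$ of (3) of size $O(|z_1|+|X_1|)$. The input lies in a fixed finite-dimensional space of smooth functions and is a $C^1$ function of $(z_1,X_1)$.*
2. *Two small solutions of (3) with the same input and output on an interval of length $\eta$ coincide there.*

*Proof.* The pair $(A,B)$ remains controllable when an integrator is added at the input. The inverse function theorem, applied to the endpoint map on a suitable $(n+1)$-dimensional space of inputs, gives the first claim in either time direction.

For the second claim, the difference satisfies $\dot e=A(t)e$ and $C(t)e=0$, with coefficients uniformly close to $A$ and $C$. The observability Gramian remains positive definite, so $e=0$. ∎

In this section, a *trajectory* is a small solution on the whole strip that vanishes for all large $|t|$. By Lemma 10(1), property (E) holds for every small solution. In particular, a splice at $p$ exists whenever $w^1(p)=w^2(p)$. Lemma 3 holds with the same proof.

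**Lemma 11.** *Let both systems satisfy Assumption 8 and have the same local response on $[0,T]$, where $T>\tau+\tilde\tau$. Then every small trajectory has a companion of comparable size, and (H1) and (H2) hold.*

*Proof. Companions.* Put $\eta=(T-\tau-\tilde\tau)/6$. For small solutions, the crossing times of the strip are within $\eta$ of their values at rest. Given $\omega$, let $\tilde w$ solve the sideways problem of $\tilde\Sigma$ with data $(Y,U)$ at $x=1$. We must construct $\tilde X$.

Fix $s$. By Lemma 10(1), some trajectory of $\Sigma$ has an inner trace that is zero up to $s-\eta$ and equals that of $\omega$ from $s$ on. It is at rest at $t_0=s-\eta-\tau^v$. Its outer trace equals $(Y,U)$ from $t_0+\tau+2\eta$ on.

Apply its input to $\tilde\Sigma$, from rest, on $[t_0,t_0+T]$. The outputs agree by hypothesis. By sideways uniqueness, the resulting solution equals $\tilde w$ on $\{0\}\times J_s$, where

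$$J_s=[\,t_0+\tau+\tilde\tau^v+3\eta,\ \ t_0+T-\tilde\tau^u-\eta\,].$$

This interval has length $2\eta$. On it, $\tilde w(0,\cdot)$ consists of the output and input of a small solution of the ODE of $\tilde\Sigma$.

For $s\in\eta\mathbb Z$, consecutive intervals overlap in length $\eta$. By Lemma 10(2), the ODE solutions join to a single function $\tilde X$. Since $\tilde w$ vanishes for large $|t|$, so does $\tilde X$, by the same lemma. This gives the companion, and (H2) is immediate.

*Echo times.* Suppose $\rho(a)<\tilde\rho(a)$ for some $\omega$ and $a$. Let the $v$-line $a$ of $\omega$ end at $(0,s)$. For small $h>0$, take an $(n+1)$-dimensional space of Lipschitz functions supported in $[s,s+h]$. By the Borsuk–Ulam theorem, it contains a function $\zeta$ of size $h$ such that $z+\zeta$ and $z-\zeta$ lead from $X(s)$ to the same state at $s+h$.

Use these two inputs up to time $s+3(\tau+\tilde\tau)$, and then steer to rest with a common input. This gives distinct trajectories $\omega^\pm$ whose inner traces agree outside $(s,s+h)$. By Lemma 3, their outer traces agree on $(-\infty,a]\cup[b_h,\infty)$, where $b_h$ is the label $b$ of $(0,s+h)$ in $\omega^+$.

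As $h\to0$, the inner traces converge uniformly to that of $\omega$ up to time $s+3(\tau+\tilde\tau)$. Lemma 9, applied to both sideways problems, gives $b_h\to\rho(a)$ and $\tilde\rho^+(a)\to\tilde\rho(a)$. So $b_h<\tilde\rho^+(a)$ for small $h$.

Apply Lemma 3 to $\tilde\omega^\pm$ at the point where the $v$-line $a$ of $\tilde\omega^+$ meets $x=0$. Their inner traces agree both before and after that time. The companions therefore coincide. Then $U^+=U^-$ and $\omega^+=\omega^-$, a contradiction. Exchanging the two systems excludes $\rho(a)>\tilde\rho(a)$. ∎

Under the hypotheses of Lemma 11, Lemma 5 now applies to all small trajectories.

### 3.3 Identifiability

On $M=[0,1]\times\mathbb R\times\mathbb R^2$, with coordinates $(x,t,u,v)$, define the plane fields

$$
\begin{aligned}
E^u&=\operatorname{span}\{e^u,\partial_v\},& e^u&=\partial_t+\lambda^u\partial_x+f^u\partial_u,\\
E^v&=\operatorname{span}\{e^v,\partial_u\},& e^v&=\partial_t-\lambda^v\partial_x+f^v\partial_v.
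\end{aligned}
$$

A Lipschitz function $w$ solves (1)–(2) exactly when its $u$-lines and $v$-lines, lifted to its graph, are tangent to $E^u$ and $E^v$, respectively. This description of a hyperbolic system is that of Bryant, Griffiths and Hsu [17].

**Definition 12.** An *isomorphism* from $\Sigma$ to $\tilde\Sigma$ is a pair $(\Psi,\Xi)$ with the following properties.

1. $\Psi$ is a $C^1$ diffeomorphism between time-invariant neighbourhoods of $\{w=0\}$ in $M$. It commutes with time shifts, preserves $\{w=0\}$, and maps $E^u,E^v$ to $\tilde E^u,\tilde E^v$.
2. $\Psi$ is the identity on $x=1$, and $\Psi(0,t,u,v)=(0,t+\sigma,\phi(u),\psi(v))$ for a constant $\sigma$ and functions $\phi,\psi$.
3. $\Xi$ is a local $C^1$ diffeomorphism fixing $0$, and near the origin
$$D\Xi(X)f^0(X,z)=\tilde f^0(\Xi(X),\psi(z)),\qquad \phi(g^0(X,z))=\tilde g^0(\Xi(X),\psi(z)). \tag{9}$$

There turns out to be only one candidate for $\Psi$, and it is found by solving ODEs. For small $c\in\mathbb R^2$, let $W(x;c)$ be the time-independent solution of (1)–(2) with $W(1;c)=c$. Put

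$$\theta^j(x;c)=\int_x^1\frac{dy}{\lambda^j(y,W(y;c))}\quad(j=u,v),\qquad\theta=\theta^u+\theta^v,$$

$$S\big(x,t,W(x;c)\big)=\big(t-\theta^v(x;c),\ t+\theta^u(x;c),\ c\big).$$

The map $c\mapsto W(x;c)$ is a diffeomorphism onto its image, and $\partial_x\theta<0$. So $S$ is a $C^2$ chart near $\{w=0\}$, with image $\{(a,b,c):0\le b-a\le\theta(0;c),\ c\text{ small}\}$.

**Theorem 13.** *For two systems satisfying Assumption 8, the following are equivalent:*

1. *they have the same local response on $[0,T]$ for some $T>\tau+\tilde\tau$;*
2. *they have the same local response on $[0,T]$ for every $T$;*
3. *they are isomorphic.*

*In that case $\theta(0;c)=\tilde\theta(0;c)$ for small $c$, and every isomorphism satisfies $\Psi=\tilde S^{-1}\circ S$ near $\{w=0\}$.*

*Proof.* Clearly 2 implies 1. Steps 1–4 show that 1 implies 3.

*Step 1: Steady states.* Since $n\ge1$, observability gives $C\ne0$. For small $c$, there is therefore an $X=O(|c|)$ such that $(W(\cdot;c),X)$ satisfies (4). Start from this state at time $t$. Solve forward with constant $U$ and backward with constant $Y$, and use (E) to obtain a trajectory $\omega_c$.

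Let $(a,b)$ be the labels of $(0,t)$ in $\omega_c$. On the triangle over $[a,b]$, the determinate sets of the forward and backward problems do not involve the ODE. So $w=W(\cdot;c)$ there, and the outer trace equals $c$ on $[a,b]$.

By (H1), the companion's triangle over $[a,b]$ also has its apex on $x=0$. By sideways uniqueness, $\tilde w=\tilde W(\cdot;c)$ there. Hence $\theta(0;c)=b-a=\tilde\theta(0;c)$.

Thus $\Psi=\tilde S^{-1}\circ S$ is a diffeomorphism near $\{w=0\}$. It commutes with time shifts, is the identity on $x=1$, and preserves $\{w=0\}$ and $\{x=0\}$. On the two triangles, $S$ and $\tilde S$ return the labels of a point together with $c$. So $m_{\omega_c}(x,t)=\Psi(x,t,W(x;c))$ for all $x$.

*Step 2: General trajectories.* Given a small trajectory $\omega$ and $p=(x,t)$, choose $c$ with $W(x;c)=w(p)$. Lemma 5, applied to $\omega$ and $\omega_c$, yields

$$m_\omega(p)=\Psi(p,w(p)). \tag{10}$$

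*Step 3: Plane fields.* Fix $p=(x,t)$ with $0<x<1$. Take a small $C^1$ state at time $t$ with prescribed small values of $w$ and $v_x$ at $x$, and extend it to a trajectory. The lifted $u$-line through $p$ has tangent

$$e^u+\big(f^v+(\lambda^u+\lambda^v)v_x\big)\partial_v .$$

By (10), $\Psi$ maps this curve into the lifted $u$-line of the companion with the same label. On that line, $\tilde x$ and $\tilde u$ are $C^1$ functions of $\tilde t$, with derivatives $\tilde\lambda^u$ and $\tilde f^u$. So $d\Psi$ sends the displayed vector into $\tilde E^u$.

Two different values of $v_x$ give $d\Psi(E^u)=\tilde E^u$. The argument for $E^v$ is the same. Both identities extend to $x=0,1$ by continuity.

*Step 4: The far boundary.* The vectors of $E^u$ tangent to $\{x=0\}$ are the multiples of $\partial_v$. Hence, on $x=0$, the components $\tilde t$ and $\tilde u$ of $\Psi$ do not depend on $v$. Likewise, $\tilde t$ and $\tilde v$ do not depend on $u$. This is property 2 of Definition 12. By (10),

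$$\tilde z(t+\sigma)=\psi(z(t)),\qquad\tilde u(0,t+\sigma)=\phi(u(0,t)). \tag{11}$$

Suppose two trajectories have the same $(z(t),X(t))$. Join the past of the first inner trace to the future of the second. By (11) and uniqueness for (3), the companion of the result shares its ODE state with the first companion up to $t+\sigma$. It shares it with the second from $t+\sigma$ on, since both end at rest. Therefore $\tilde X(t+\sigma)=\Xi(z(t),X(t))$ for some function $\Xi$.

Evaluating $\Xi$ with the inputs of Lemma 10(1) shows that it is $C^1$. Along solutions with differentiable $z$,

$$\partial_z\Xi\,\dot z+\partial_X\Xi\,f^0(X,z)=\tilde f^0(\Xi,\psi(z)).$$

The slope $\dot z$ can take any small value, so $\partial_z\Xi=0$. Together with (11), this gives (9). Exchanging the systems produces a $C^1$ inverse of $\Xi$.

*Step 5: 3 implies 2, and uniqueness.* Let $(\Psi,\Xi)$ be any isomorphism. A small experiment from rest on $[0,T]$ is part of a trajectory $\omega$: continue it beyond $T+\tau$ and then steer to rest.

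Let $\pi$ be the projection of $M$ onto $(x,t)$. The map $p\mapsto\pi\Psi(p,0)$ is a time-equivariant diffeomorphism of the strip. For small $\omega$, the map $p\mapsto\pi\Psi(p,w(p))$ is a small Lipschitz perturbation of it and preserves both boundary lines. It is therefore a bi-Lipschitz bijection of the strip. So $\Psi$ maps the graph of $w$ to the graph of a small Lipschitz function $\tilde w$.

The images of the lifted characteristics are tangent to $\tilde E^u$ or $\tilde E^v$, and $\tilde x$ is strictly monotone along them by smallness. Hence they are lifted characteristics of $\tilde w$, and $\tilde w$ solves the PDE of $\tilde\Sigma$. By (9), $\tilde X(t+\sigma)=\Xi(X(t))$ completes it to a trajectory with the same outer trace. This proves 2.

The same argument shows that $\Psi$ preserves labels, so it satisfies (10). Step 1 then gives $\Psi=\tilde S^{-1}\circ S$. ∎

Unlike (7), an isomorphism may move $(x,t)$ by an amount that depends on the state. This freedom is always present.

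**Theorem 14.** *Let $\Sigma$ satisfy Assumption 8 with $C^\infty$ data. There is a system $\tilde\Sigma$ of the same class, with the same ODE and the same local response on every $[0,T]$, for which the component $\tilde x$ of $\Psi$ depends on $v$.*

*Proof.* Fix a nonzero $k\in C_c^\infty(0,1)$. The pairs of forms

$$\vartheta^u=(dx-\lambda^udt,\ du-f^udt),\qquad \vartheta^v=(dx+\lambda^vdt,\ dv-f^vdt)$$

have kernels $E^u$ and $E^v$, and together they form a coframe. For each $y\in[0,1]$, we seek a surface $G(\alpha,\beta)$ in $M$ with

$$\vartheta^v(G_\alpha)=0,\qquad \vartheta^u(G_\beta)=0. \tag{12}$$

Prescribe $G(\alpha,0)=(y,0,\alpha,0)$. Let $G(0,\beta)$ be the integral curve of $\partial_v+k(y)e^u$ starting at $(y,0,0,0)$.

We use Lewy's classical reduction [18, Chapter V]. Differentiate the first equation of (12) in $\beta$ and the second in $\alpha$. Because the forms are a coframe, the result can be written as $G_{\alpha\beta}=Q(G,G_\alpha,G_\beta)$ with $Q$ smooth. Picard iteration gives a unique solution of this Goursat problem for small $(\alpha,\beta)$, smooth jointly with $y$. The first equation of (12) holds on $\beta=0$ and the second on $\alpha=0$, so both hold everywhere. Where $k(y)=0$, the solution is $G=(y,0,\alpha,\beta)$.

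Set $\Gamma(y,s,\alpha,\beta)=G+(0,s,0,0)$. This map is the identity near $y=0,1$ and on $\{\alpha=\beta=0\}$. On the latter set, $\Gamma_\alpha=\partial_u$ and $\Gamma_\beta=\partial_v+ke^u$. So $\Gamma$ is a diffeomorphism near that set.

By (12), the pullback of $E^u$ contains $\partial_\beta$. On $\{\alpha=\beta=0\}$ it also contains $\partial_s+\lambda^u(y,0)\partial_y$. It is therefore spanned by $\partial_\beta$ and a field

$$\partial_s+\tilde\lambda^u\partial_y+\tilde f^u\partial_\alpha,$$

whose coefficients are smooth and independent of $s$, with $\tilde\lambda^u>0$ and $\tilde f^u(y,0)=0$. In the same way, the pullback of $E^v$ defines $\tilde\lambda^v$ and $\tilde f^v$.

With the ODE unchanged, these functions define $\tilde\Sigma$, and $(\Gamma^{-1},\mathrm{id})$ is an isomorphism. Theorem 13 gives equality of the local responses. On $\{w=0\}$ we have $\partial_v\tilde x=-k\lambda^u\not\equiv0$. ∎

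## 4 Examples

**A hidden shock threshold.** Take any ODE as in Assumption 8, together with

$$F=0,\qquad\lambda^u=1,\qquad 1/\lambda^v=1+\tfrac12(1-2x)\sin(kv),\qquad k\ge0.$$

The $v$-line with label $a$ reaches $x$ at time

$$a+1-x-\tfrac12x(1-x)\sin(kU(a)).$$

Every Lipschitz solution from rest therefore has $v(0,t)=U(t-1)$, and its output is that of the linear PDE with $k=0$. For $k>0$, however, characteristics collide near $x=1/2$ if $U$ passes through zero with slope above $8/k$.

Experiments with $|\dot U|\le r$ are thus consistent with every $k<8/r$. They certify no input rate above $r$. This matters for the quasilinear controller of [1], which relies on a rate limit to prevent such collisions.

**The ODE helps.** Let $F=0$, $1/\lambda^v=1+kv$ and $1/\lambda^u=1-ku$. With the static condition $u(0,t)=v(0,t)$, the two state-dependent delays add up to $2$. So $Y(t)=U(t-2)$ for small inputs, whatever the value of $k$.

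On the other hand, $\theta(0;c)=2+k(c_2-c_1)$. By Theorem 13, $k$ becomes identifiable once any ODE satisfying Assumption 8 is attached, even an unknown one. In particular, the hypothesis $n\ge1$ cannot be dropped.

**Two round trips are needed.** Take unit speeds, any ODE as in Assumption 8, $f^u=0$ and $f^v=q(x)u$. Here $q\ge0$ is smooth, nonzero and supported in $[1-\epsilon,1]$. Then $Y(t)=u(0,t-1)$ and

$$v(0,t)=U(t-1)+\int_0^1q(x)\,u(0,t-2x)\,dx. \tag{13}$$

From rest, the integral vanishes for $t\le3-2\epsilon$. The response therefore agrees with that for $q=0$ on $[0,4-2\epsilon]$, whereas $\tau+\tilde\tau=4$.

For a small ramp input, the integral later becomes nonzero. Since the reflection is invertible, the output of the ODE determines its input, so the responses then differ. Hence the threshold in Theorem 13 cannot be lowered.

Equation (13) also shows that $q$ can be removed from the PDE and placed in the boundary dynamics as a distributed delay. Identifiability thus fails if those dynamics may be infinite-dimensional.

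**Reflection is needed.** Let $n=1$, $f^0=-X+z$ and $g^0=X$. Take a common constant speed $\lambda$, with $f^v=0$ and $f^u=2(v-u)$. All of Assumption 1 holds except (6). If $\dot Z=-Z+U$ from rest, the solution is

$$u(x,t)=Z\Big(t-\frac{1-x}{\lambda}\Big),\qquad v(x,t)=U\Big(t-\frac{1-x}{\lambda}\Big),\qquad X(t)=u(0,t).$$

Thus $Y=Z$ for every $\lambda$. The response does not even reveal the round-trip time.

## 5 Conclusions

Under Assumption 1, the signals at the actuated boundary determine a semilinear PDE and the reachable part of its ODE up to the change of variables (7). Under Assumption 8, they determine a quasilinear system near the equilibrium up to isomorphism. In both cases the ODE is recovered up to conjugacy and static rescaling of its input and output. The two cases differ in the interior, where a quasilinear model can be deformed according to the state without changing its small-input response.

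These are uniqueness results for exact data and time-invariant systems. They give no error estimate for noisy measurements, and they leave the borderline horizon $T=\tau+\tilde\tau$ undecided. It is also open whether experiments that deliberately create shocks remove the additional quasilinear ambiguity.
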